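# Rank Collapse of Gaussian Privacy Channels under Nearest-Neighbour Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the privacy channel obtained by adding Gaussian noise to one of $K$ actions and rounding the result to the nearest action. The rank of this channel is the dimension of the space of losses that can be debiased. It is shown that the rank can be as small as $O(\log^2K)$. For every $m\ge2$ and every finite set $\Sigma$ of noise levels, a set of at least $2^m$ actions is constructed whose channel has rank at most $\frac92m^2+10m|\Sigma|$ at every level in $\Sigma$. Finiteness of $\Sigma$ is necessary, since no action set is rank-deficient at infinitely many levels. The construction also shows that the least asymptotic ratio of rank to $K$ equals the decoding accuracy. On the constructed sets, any number of rounded queries leaves the worst-case recommendation regret essentially the same as with no queries.

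## 1 Introduction

Advisory systems for driving and energy use must account for people who do not follow their advice. They can learn from records of past responses, but those records are sensitive and are perturbed before release. When the actions form a finite set, a natural way to handle a perturbed record is to round it to the nearest action and then correct the resulting bias.

Ma et al. (2026) develop this approach. Let $\mathcal R\subset\mathbb R^n$ be a set of $K$ actions, $\ell:\mathcal R\to\mathbb R$ a loss, and $p(r)$ the unknown distribution of the action taken after recommendation $r$. The recommendation agent seeks to solve
$$
\min_{r\in\mathcal R}J(r),\qquad J(r)=\mathbb E_{a\sim p(r)}[\ell(a)].\tag{1}
$$
Gaussian perturbation followed by the nearest-neighbour projection $\Pi_{\mathcal R}$ gives the column-stochastic matrix
$$
W_\sigma(a,a')=\Pr\big(\Pi_{\mathcal R}(a'+\eta)=a\big),\qquad \eta\sim\mathcal N(0,\sigma^2I_n).\tag{2}
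$$
As in learning with noisy labels (Natarajan et al., 2013), the bias is removed by solving $W_\sigma^\top\tilde\ell=\ell$. The regret theorem of Ma et al. assumes that $W_\sigma$ is invertible, and a remark extends it to $\ell\in\operatorname{Range}(W_\sigma^\top)$. The size of this range is not examined.

Earlier work supplies sufficient conditions for full rank. For scalar actions, it follows from total positivity of the Gaussian kernel (Karlin, 1968). ElSalamouny and Palamidessi (2026) establish identifiability for several other local mechanisms, including the geometric and taxicab mechanisms. The matrix (2) is also the confusion matrix of the Bayes classifier for equiprobable spherical Gaussian classes. Invertibility of confusion matrices is assumed in label shift estimation (Lipton et al., 2018), and Louche and Ralaivola (2015) motivate the same assumption by diagonal dominance. Closest to the present work, Garg et al. (2020) characterise invertibility of the *soft* confusion matrix of a calibrated predictor and attribute a loss of efficiency to coarse predictions. These results leave a basic question open: *how much of the space of losses can nearest-neighbour projection make impossible to debias?*

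The answer is nearly all of it. The contributions are as follows.

1. Action sets with $\operatorname{rank}W_\sigma=O(\log^2K)$ are constructed, simultaneously for any prescribed finite set of noise levels (Theorem 6). All but $O(\log^2K)$ of the actions are indexed by bit strings, and the channel retains only the pairwise marginals of a distribution on those strings.

2. Two sharp limits are established (Theorem 7). A single action set cannot be rank-deficient at infinitely many noise levels. At decoding accuracy $A$, the least asymptotic value of $\operatorname{rank}W_\sigma/K$ is exactly $A$.

3. A regret lower bound shows that, on these sets, no agent using projected data can appreciably improve the worst-case guarantee of the compliance-unaware recommendation (Theorem 8).

## 2 Problem Setup and Preliminaries

This section fixes the observation model and recalls the standard tools used below.

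### 2.1 System Setup and Assumptions

Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I)$ in whichever dimension is required, and let $V(a)$ be the Voronoi cell of $a\in\mathcal R$. Thus $W_\sigma(a,a')=\int_{V(a)}\varphi_\sigma(u-a')\,du$. Ties have probability zero and are ignored. The *decoding accuracy* is $\operatorname{tr}W_\sigma/K$.

Every vector in $\ker W_\sigma$ sums to zero, so it is a multiple of a difference of two distributions. Hence $W_\sigma p$ determines $\ell^\top p$ for all distributions $p$ if and only if $\ell\in\operatorname{Range}(W_\sigma^\top)$. The rank therefore limits every estimator based on projected data. The following assumption is needed only for the regret bound.

**Assumption 1.** Each query consists of a recommendation $r$ and a level $\sigma\in\Sigma$, both of which may be chosen adaptively. The agent uses only the value $\Pi_{\mathcal R}(a+\eta)$, where $a\sim p(r)$ and $\eta\sim\mathcal N(0,\sigma^2I_n)$ are drawn afresh.

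This covers the algorithm of Ma et al. (2026) under the hypotheses of their regret theorem.

### 2.2 Fourier Expansion on the Hypercube

Write $[m]=\{1,\dots,m\}$. The characters $\chi_S(s)=\prod_{i\in S}s_i$, for $S\subseteq[m]$, form an orthogonal basis of the functions on $\{\pm1\}^m$. A function has *degree at most two* if it lies in the span of the characters with $|S|\le2$. This span has dimension $1+m+\binom m2$.

### 2.3 Positive Spanning and Exact Zeros

**Definition 1.** A set *positively spans* $\mathbb R^d$ if every vector is a finite non-negative combination of its elements.

**Lemma 1 (Steinitz, 1916; Davis, 1954).** *A set positively spans $\mathbb R^d$ if and only if it lies in no closed half-space whose boundary contains the origin. In that case, some subset of at most $2d$ elements also positively spans $\mathbb R^d$.*

**Lemma 2 (Brouwer).** *Let $\Psi$ be a continuous map from the ball $\{\xi\in\mathbb R^d:\|\xi\|\le\rho\}$ to $\mathbb R^d$. If $\|\Psi(\xi)-\xi\|\le\rho$ throughout the ball, then $\Psi$ has a zero.*

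Lemma 2 is the fixed point theorem applied to $\xi\mapsto\xi-\Psi(\xi)$. Topological arguments of this kind have been used to make many harmonic coefficients vanish exactly, for example in spherical designs (Bondarenko et al., 2013).

## 3 Construction of Action Sets with Low-Rank Channels

This section describes the construction, whose steps are collected in Algorithm 1. The action set consists of a small *core* of $2^m$ points and a surrounding *fence* of few points. Symmetry reduces the spectrum of the core block of $W_\sigma$ to $m+1$ numbers. The fence is then adjusted until all but two of them vanish.

Fix $m\ge2$ and a non-empty finite set $\Sigma\subset(0,\infty)$. Let $E$ be the set of unordered pairs in $[m]$, and put $d=(m-1)|\Sigma|$. The coordinates of $\mathbb R^d$ are indexed by $(k,\sigma)$, where $2\le k\le m$ and $\sigma\in\Sigma$.

**Base Polytope and Moment Measures.** Let $C_0$ be the set of $(x,y,z)\in\mathbb R^m\times\mathbb R^E\times\mathbb R^E=\mathbb R^{m^2}$ satisfying
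$$
s_ix_i+s_jx_j\pm(z_{ij}-s_is_jy_{ij})\le1,\qquad ij\in E,\quad s_i,s_j\in\{\pm1\}.\tag{3}
$$
These $8|E|$ inequalities bound every coordinate by $1$ in absolute value. They are preserved by three kinds of orthogonal map:

- *permutations* of $[m]$;
- *sign changes* $x_i\mapsto\epsilon_ix_i$, $y_{ij}\mapsto\epsilon_i\epsilon_jy_{ij}$, where $\epsilon\in\{\pm1\}^m$;
- *flips* $(y_{ij},z_{ij})\mapsto-(y_{ij},z_{ij})$ at a single pair.

Let $v=|E|^{-1/2}\mathbf 1\in\mathbb R^E$, $Z(z)=\langle v,z\rangle$ and $Z_*=|E|^{1/2}$, so that $|Z|\le Z_*$ on $C_0$.

Consider the partitions of $[k]$ into pairs and at most one singleton. To each such partition, associate the product of $y_{ij}$ over its pairs, multiplied by $x_i$ if $\{i\}$ is its singleton. Let $H_k(x,y)$ be the sum of these monomials. For example, $H_2=y_{12}$ and $H_3=x_1y_{23}+x_2y_{13}+x_3y_{12}$. The function $F_k=\operatorname{sgn}(x_1\cdots x_k)H_k$ is invariant under sign changes. Define signed measures $\nu_{k,\sigma}$ on $[-Z_*,Z_*]$ by
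$$
\int f\,d\nu_{k,\sigma}=\int_{C_0}f(Z(z))\,F_k(x,y)\,\varphi_\sigma(x,y,z)\,dx\,dy\,dz.\tag{4}
$$

**Hinge Blocks.** For $b>0$, let $\pi_\sigma(b,\tau)$ be the $\mathcal N(0,\sigma^2I_3)$-measure of
$$
G(b,\tau)=\{w\in\mathbb R^3:\ w_1,w_2,w_3\le b,\ \ w_1+w_2+w_3\le b-\tau\}.
$$
This measure is smooth in $\tau>-2b$. If $T$ is the triangle whose vertices are the permutations of $(1,1,-1)$, then
$$
g_\sigma(b)\triangleq-\partial_\tau\log\pi_\sigma(b,0)=\frac{\int_{bT}\varphi_\sigma\,dS}{\sqrt3\,\pi_\sigma(b,0)}=\sigma^{-1}g_1(b/\sigma).
$$
Here $\frac18\le\pi_\sigma(b,0)\le1$, and the point of $T$ nearest the origin is its centroid, at distance $1/\sqrt3$. It follows that $g_\sigma(b)=O(b^2)$ as $b\to0$ and $\log g_\sigma(b)\sim-b^2/(6\sigma^2)$ as $b\to\infty$. Consequently, the functions $g_\sigma$, $\sigma\in\Sigma$, are linearly independent, and
$$
\int_0^\infty g_\sigma(b)\,b^{-2}\,db=c_0\sigma^{-2}\tag{5}
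$$
for a constant $c_0\in(0,\infty)$ independent of $\sigma$. Three coordinates are used in each block so that this integral converges.

Define vectors $X_0,X(b,t)\in\mathbb R^d$, for $b>0$ and $t\in\mathbb R$, by
$$
[X_0]_{k,\sigma}=-\sigma^{-2}\int Z^2\,d\nu_{k,\sigma}(Z),\qquad
[X(b,t)]_{k,\sigma}=-g_\sigma(b)\int|Z-t|\,d\nu_{k,\sigma}(Z).\tag{6}
$$
Lemma 4 below and Lemma 1 provide $N\le2d$ pairs $(b_h,t_h)$ such that $\pm X_0$ and the vectors $X(b_h,t_h)$ positively span $\mathbb R^d$. Fix a representation of each signed coordinate vector in terms of them. Combining these representations according to the positive and negative parts of $\xi\in\mathbb R^d$ gives continuous functions $\lambda(\xi)\in\mathbb R$ and $\omega_h(\xi)\ge0$. They are of size $O(\|\xi\|)$ and satisfy
$$
\lambda X_0+\sum_{h=1}^N\omega_hX(b_h,t_h)=\xi.\tag{7}
$$

**Fence and Core Actions.** In dimension $n=m^2+3N$, define
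$$
C(\xi)=\Big\{\big(x,\,y,\,z+\lambda Z(z)v,\,w^1,\dots,w^N\big):\ (x,y,z)\in C_0,\ \ w^h\in G\big(b_h,\ \omega_h|Z(z)-t_h|\big)\ \forall h\Big\}.\tag{8}
$$
Restrict $\xi$ to a closed ball on which $|\lambda|\le\frac12$ and $\omega_h|t_h|\le b_h/2$. Each absolute value in (8) yields two linear inequalities. Thus $C(\xi)$ is described by a list of $8|E|+5N$ inequalities $\langle c,u\rangle\le1$, where each $c$ is non-zero and continuous in $\xi$. Repetitions and redundant inequalities are allowed.

For each inequality, introduce the fence point $q=2c/\|c\|^2$. This is the usual reflection that realises a polyhedron as a Voronoi cell, since
$$
\langle c,u\rangle\le1\iff\|u\|\le\|u-q\|.\tag{9}
$$
The core points are
$$
\alpha_s=\big(\beta^2s,\ \beta^3(s_is_j)_{ij\in E},\ 0,\ 0\big),\qquad s\in\{\pm1\}^m.\tag{10}
$$
For small $\beta>0$, they stay away from all fence points, uniformly in $\xi$. Let $\mathcal R(\xi,\beta)$ be the set of core and fence points.

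Permutations and sign changes, acting trivially on the $w^h$, preserve both the core and the fence. Hence $W_\sigma(\alpha_s,\alpha_{s'})$ is a symmetric function of $(s_is_i')_{i\in[m]}$, and it has an expansion
$$
W_\sigma(\alpha_s,\alpha_{s'})=2^{-m}\sum_{S\subseteq[m]}\mu_{|S|,\sigma}(\xi,\beta)\,\chi_S(s)\chi_S(s').\tag{11}
$$

> **Algorithm 1: Construction of a low-rank action set**
>
> **Input:** An integer $m\ge2$ and a finite set of noise levels $\Sigma$.
>
> 1. Form $C_0$ and the measures $\nu_{k,\sigma}$ by (3) and (4).
> 2. Select at most $2d$ hinge blocks so that (7) holds (Lemma 4).
> 3. Form the family $\mathcal R(\xi,\beta)$ by (8)–(10).
> 4. Select $\beta$ and $\xi$ such that $\mu_{k,\sigma}(\xi,\beta)=0$ for all $k\ge2$ and $\sigma\in\Sigma$ (Lemma 5).
>
> **Output:** The action set $\mathcal R(\xi,\beta)$.

## 4 Rank and Regret Analysis

This section first proves that the selections in Algorithm 1 exist. It then derives the rank bound, its limits, and its consequences for learning.

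### 4.1 Rank Guarantee of Algorithm 1

**Lemma 3.** *For each $\sigma>0$, the measures $\nu_{2,\sigma},\dots,\nu_{m,\sigma}$ have total mass zero and are linearly independent.*

**Proof.** Each monomial of $H_k$ contains some $y_{ij}$ to the first power. The flip at that pair negates the monomial and preserves $C_0$, $x$ and $\varphi_\sigma$. Hence the total mass is zero.

Flipping all pairs negates $Z$ and multiplies $F_k$ by $(-1)^{\lfloor k/2\rfloor}$. Thus $\nu_{k,\sigma}$ is even or odd according to the parity of $\lfloor k/2\rfloor$, and it suffices to prove independence within each parity class.

Put $\zeta=\mathbf 1-z$. The inequalities (3) with the plus sign define the cone
$$
\Gamma=\{(x,y,\zeta):\ s_ix_i+s_jx_j-s_is_jy_{ij}\le\zeta_{ij}\ \text{ for all } ij,\ s_i,\ s_j\}.
$$
Averaging them in pairs gives $|x_i|,|x_j|,|y_{ij}|\le\zeta_{ij}$. Hence $\Gamma_1=\Gamma\cap\{\langle v,\zeta\rangle\le1\}$ is bounded, and it clearly has non-empty interior. The inequalities with the minus sign are strict at the apex. For small $t>0$, the set $C_0\cap\{Z\ge Z_*-t\}$ is therefore $t\Gamma_1$ in these coordinates. Since $F_k$ is positively homogeneous of degree $\lceil k/2\rceil$,
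$$
\nu_{k,\sigma}([Z_*-t,Z_*])=t^{m^2+\lceil k/2\rceil}\Big(\varphi_\sigma(0,0,\mathbf 1)\int_{\Gamma_1}F_k+o(1)\Big)\quad\text{as }t\downarrow0.\tag{12}
$$

The integral in (12) is positive. By invariance under sign changes, it is enough to consider $x>0$. For fixed $x>0$ and $\zeta$, the vector $y$ ranges over the possibly empty box
$$
x_i+x_j-\zeta_{ij}\le y_{ij}\le\zeta_{ij}-|x_i-x_j|,\qquad ij\in E.
$$
Its centre has coordinates $\min(x_i,x_j)>0$. Since $H_k$ is multilinear with positive coefficients, its average over the box equals its value at the centre, which is positive.

Finally, the only indices with $\lceil k/2\rceil=l$ are $2l-1$ and $2l$, and they lie in different parity classes. Within one class, the exponents in (12) are distinct. This proves independence. $\blacksquare$

Convexity of $C(\xi)$ allows only non-negative hinge coefficients $\omega_h$. The next lemma shows that every direction in $\mathbb R^d$ is nevertheless available.

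**Lemma 4.** *The vectors $\pm X_0$ and $X(b,t)$, for $b>0$ and $t\in\mathbb R$, positively span $\mathbb R^d$.*

**Proof.** Suppose that $\gamma\in\mathbb R^d$ satisfies $\langle\gamma,X_0\rangle=0$ and $\langle\gamma,X(b,t)\rangle\le0$ for all $b,t$. By Lemma 1, it suffices to show that $\gamma=0$. Put
$$
\nu_\sigma=\sum_k\gamma_{k,\sigma}\nu_{k,\sigma},\qquad U_\sigma(t)=\int|Z-t|\,d\nu_\sigma(Z).
$$
By (6), the continuous function $\Lambda(b,t)=\sum_\sigma g_\sigma(b)U_\sigma(t)$ is non-negative.

Since $\nu_\sigma$ has total mass zero, $U_\sigma(t)$ equals $\int Z\,d\nu_\sigma$ for $t\le-Z_*$ and $-\int Z\,d\nu_\sigma$ for $t\ge Z_*$. Non-negativity on both sides gives $\sum_\sigma g_\sigma(b)\int Z\,d\nu_\sigma=0$ for all $b$. The functions $g_\sigma$ are independent, so each $\int Z\,d\nu_\sigma$ is zero. Thus $U_\sigma$ vanishes outside $[-Z_*,Z_*]$.

For $|Z|\le Z_*$, one has $\int_{-Z_*}^{Z_*}|Z-t|\,dt=Z^2+Z_*^2$. Hence $\int U_\sigma\,dt=\int Z^2\,d\nu_\sigma$, and (5) yields
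$$
\int_0^\infty\!\!\int_{\mathbb R}\Lambda(b,t)\,b^{-2}\,dt\,db
=c_0\sum_{\sigma\in\Sigma}\sigma^{-2}\int Z^2\,d\nu_\sigma
=-c_0\langle\gamma,X_0\rangle=0.
$$
Therefore $\Lambda\equiv0$, and independence of the $g_\sigma$ gives $U_\sigma\equiv0$ for each $\sigma$. Since $U_\sigma''=2\nu_\sigma$ in the sense of distributions, $\nu_\sigma=0$. Lemma 3 now gives $\gamma=0$. $\blacksquare$

**Lemma 5.** *For every sufficiently small $\beta>0$, there is a $\xi$ such that $\mu_{k,\sigma}(\xi,\beta)=0$ for all $2\le k\le m$ and $\sigma\in\Sigma$.*

**Proof.** Let $B_\sigma=\prod_h\pi_\sigma(b_h,0)$, and define $\Psi(\xi)\in\mathbb R^d$ by
$$
\Psi_{k,\sigma}(\xi)=B_\sigma^{-1}\int_{C(\xi)}F_k\,\varphi_\sigma .
$$
The map $z\mapsto z+\lambda Z(z)v$ has Jacobian $1+\lambda$ and adds $(2\lambda+\lambda^2)Z^2$ to the squared norm. Integrating out the blocks $w^h$ therefore gives
$$
\Psi_{k,\sigma}(\xi)=\int(1+\lambda)\,e^{-(2\lambda+\lambda^2)Z^2/(2\sigma^2)}\prod_{h=1}^N\frac{\pi_\sigma(b_h,\omega_h|Z-t_h|)}{\pi_\sigma(b_h,0)}\,d\nu_{k,\sigma}(Z).
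$$
In particular, $\Psi$ is continuous. Uniformly for $|Z|\le Z_*$, the integrand equals
$$
1+\lambda-\lambda\sigma^{-2}Z^2-\sum_h\omega_hg_\sigma(b_h)|Z-t_h|+O(\|\xi\|^2).
$$
The constant terms integrate to zero by Lemma 3. Equations (6) and (7) then give $\Psi(\xi)=\xi+O(\|\xi\|^2)$. Fix $\rho>0$ so small that $\|\Psi(\xi)-\xi\|\le\rho/4$ whenever $\|\xi\|\le\rho$.

Next, compare $\Psi$ with the eigenvalues. The core points have a common norm $R_\beta$, which tends to zero with $\beta$. Fourier inversion in (11) gives
$$
\mu_{k,\sigma}(\xi,\beta)=e^{-R_\beta^2/(2\sigma^2)}\int Y_{\xi,\beta}(u)\,Q_\beta(u)\,\varphi_\sigma(u)\,du,\tag{13}
$$
where
$$
Y_{\xi,\beta}(u)=\sum_s\chi_{[k]}(s)\mathbf 1\{u\in V(\alpha_s)\},\qquad
Q_\beta(u)=2^{-m}\sum_s\chi_{[k]}(s)\,e^{\langle\alpha_s,u\rangle/\sigma^2}.
$$
To evaluate $Q_\beta$, expand
$$
e^{\langle\alpha_s,u\rangle/\sigma^2}
=\prod_i\Big(\cosh\frac{\beta^2x_i}{\sigma^2}+s_i\sinh\frac{\beta^2x_i}{\sigma^2}\Big)
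\prod_{ij\in E}\Big(\cosh\frac{\beta^3y_{ij}}{\sigma^2}+s_is_j\sinh\frac{\beta^3y_{ij}}{\sigma^2}\Big).
$$
Each term selects the hyperbolic sines on some $I\subseteq[m]$ and $M\subseteq E$, and has order $\beta^{2|I|+3|M|}$. If its character is $\chi_{[k]}$, then $|I|+2|M|\ge k$ and $|I|\equiv k\pmod 2$. Hence
$$
2|I|+3|M|=\tfrac32\big(|I|+2|M|\big)+\tfrac12|I|\ge\lceil3k/2\rceil .
$$
Equality holds exactly when $|I|\le1$ and $I$ together with the pairs in $M$ partitions $[k]$. These are the terms defining $H_k$, so
$$
\beta^{-\lceil3k/2\rceil}Q_\beta(u)\to\sigma^{-2\lceil k/2\rceil}H_k(x,y)\quad\text{as }\beta\to0.\tag{14}
$$
Since $|\sinh(\theta t)|\le\theta\sinh|t|$ for $0\le\theta\le1$, the left side of (14) is bounded in absolute value by $c_1e^{c_1\|u\|}$, with $c_1$ independent of $\beta\le1$.

Now let $\beta_l\to0$ and $\xi_l\to\xi$ within the ball. Fix a point $u$ that has all $x_i\ne0$ and lies on none of the hyperplanes defining $C(\xi)$. By (10), its nearest core point is eventually the one indexed by $s=\operatorname{sgn}x$, and the distance to that point tends to $\|u\|$. By (9), that point is eventually nearer than every fence point if $u\in C(\xi)$, and eventually farther than some fence point otherwise. Thus, almost everywhere,
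$$
Y_{\xi_l,\beta_l}(u)\to\operatorname{sgn}(x_1\cdots x_k)\,\mathbf 1\{u\in C(\xi)\}.\tag{15}
$$
Define
$$
\Psi^\beta_{k,\sigma}(\xi)=B_\sigma^{-1}\sigma^{2\lceil k/2\rceil}\beta^{-\lceil3k/2\rceil}\mu_{k,\sigma}(\xi,\beta).
$$
Since $|Y_{\xi,\beta}|\le1$, dominated convergence in (13)–(15) gives $\Psi^{\beta_l}(\xi_l)\to\Psi(\xi)$. The ball is compact and $\Psi$ is continuous, so $\Psi^\beta\to\Psi$ uniformly.

Finally, $\Psi^\beta$ is continuous for each small $\beta$, because the fence points move continuously and avoid the core. For all sufficiently small $\beta$,
$$
\|\Psi^\beta(\xi)-\xi\|\le\rho/2\qquad\text{whenever }\|\xi\|\le\rho.\tag{16}
$$
Lemma 2 supplies a zero of $\Psi^\beta$. $\blacksquare$

**Theorem 6.** *Let $m\ge2$, and let $\Sigma\subset(0,\infty)$ be finite and non-empty. There is an action set $\mathcal R\subset\mathbb R^n$, containing distinct points $\alpha_s$ for $s\in\{\pm1\}^m$, with*
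$$
n\le m^2+6m|\Sigma|,\qquad 2^m\le K\le2^m+4m^2+10m|\Sigma|,
$$
*such that the following hold for every $\sigma\in\Sigma$.*

1. ***Pairwise dependence.** For every output $a\in\mathcal R$, the function $s\mapsto W_\sigma(a,\alpha_s)$ has degree at most two.*

2. ***Rank collapse.** The channel satisfies*
$$
\operatorname{rank}W_\sigma\le1+m+9\binom m2+10(m-1)|\Sigma|\le\tfrac92m^2+10m|\Sigma|.\tag{17}
$$

*In particular, $\operatorname{rank}W_\sigma=O(\log^2K)$ for fixed $\Sigma$.*

**Proof.** Take $\mathcal R=\mathcal R(\xi,\beta)$ from Lemma 5. There are at most $8|E|+5N$ fence points, and $N\le2(m-1)|\Sigma|$. This gives the bounds on $n$ and $K$.

For a core output, (11) and Lemma 5 give
$$
W_\sigma(\alpha_{s'},\alpha_s)=2^{-m}\big(\mu_{0,\sigma}+\mu_{1,\sigma}\langle s',s\rangle\big),
$$
which is affine in $s$.

Now let $q$ be a fence point arising from (3) for the pair $ij$. Among its $x$- and $y$-coordinates, only $x_i$, $x_j$ and $y_{ij}$ are non-zero. Every sign change with $\epsilon_i=\epsilon_j=1$ therefore fixes $q$, so $W_\sigma(q,\alpha_s)=W_\sigma(q,\alpha_{\epsilon s})$, where $\epsilon s$ is the coordinatewise product. Hence this probability depends only on $(s_i,s_j)$. A fence point arising from a hinge block is fixed by all sign changes, so its probability does not depend on $s$. This proves the first statement.

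The core columns consequently span a space of dimension at most $1+m+|E|$. Each fence column adds at most one dimension, which proves (17). $\blacksquare$

**Remark (affinely independent actions).** The collapse does not rely on affine relations among the actions. Give each listed point its own additional coordinate, in which it takes the value $\delta$ and all other points take the value $0$. The symmetries extend by permuting these coordinates. For fixed $\beta$, the core block converges to its previous value as $\delta\to0$, uniformly in $\xi$, so (16) holds with $\rho$ in place of $\rho/2$ for small $\delta$. Theorem 6 therefore remains true, apart from the bound on $n$, for the vertices of a non-degenerate simplex.

### 4.2 Limits of Rank Collapse

**Theorem 7.** *Rank collapse is limited in the following two ways.*

1. ***Noise levels.** For every action set, $W_\sigma$ is invertible for all but finitely many $\sigma>0$.*

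2. ***Decoding accuracy.** Every action set satisfies $\operatorname{rank}W_\sigma\ge\operatorname{tr}W_\sigma$. Conversely, for every $A\in[0,1)$ and every finite $\Sigma$, there are action sets with $K\to\infty$ for which both $\operatorname{tr}W_\sigma/K$ and $\operatorname{rank}W_\sigma/K$ tend to $A$, for all $\sigma\in\Sigma$.*

**Proof.** For a polyhedron $V\subseteq\mathbb R^n$ with non-empty interior, put $f_V(t)=\int_Vt^n\varphi_1(tu)\,du$ for $t>0$. Induction on $n$ shows that $f_V$ extends to an entire function. For $n=0$ it is constant. For $n\ge1$, the identity $\partial_t[t^n\varphi_1(tu)]=t^{n-1}\operatorname{div}_u(u\,\varphi_1(tu))$ and the divergence theorem give
$$
f_V'(t)=\sum_F\frac{d_F}{\sqrt{2\pi}}\,e^{-t^2d_F^2/2}f_F(t).
$$
Here $F$ runs over the facets of $V$, and $d_F$ is the signed distance from the origin to the hyperplane of $F$. The function $f_F$ is formed within that hyperplane, with origin at the foot of the perpendicular. The right side is entire by the induction hypothesis, and hence so is its primitive.

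Since $W_{1/t}(a,a')=f_{V(a)-a'}(t)$, the function $\det W_{1/t}$ has an entire extension. It tends to $1$ as $t\to+\infty$. Its positive zeros therefore lie in a bounded interval and are finite in number. This proves the first statement.

The eigenvalues of a stochastic matrix have modulus at most one, and at most $\operatorname{rank}W_\sigma$ of them are non-zero. Hence $\operatorname{rank}W_\sigma\ge\operatorname{tr}W_\sigma$.

For the converse, let $L=1+\lfloor 2^mA/(1-A)\rfloor$. Adjoin to (8) a coordinate $w_0$ and the inequalities $w_0\le lR$ for $l=1,\dots,L$, where $R>0$. This multiplies the integral defining $\Psi_{k,\sigma}$ by a positive constant, which is absorbed into $B_\sigma$. The $L$ new fence points are fixed by all symmetries. Lemma 5 and Theorem 6 therefore apply as before and give
$$
K=2^m+L+O(m^2),\qquad \operatorname{rank}W_\sigma\le L+O(m^2),
$$
with constants depending only on $|\Sigma|$. Each new point is at distance at least $2R$ from every other action. A union bound shows that it is decoded incorrectly with probability at most $Ke^{-R^2/(2\sigma^2)}$. For large $R$, it follows that $\operatorname{tr}W_\sigma\ge L-1$ for all $\sigma\in\Sigma$. Letting $m\to\infty$ completes the proof. $\blacksquare$

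### 4.3 Regret Lower Bound and Design Insights

Suppose that every recommendation is followed with probability at least $1-\bar\kappa$, and let $D=\max\ell-\min\ell$. The compliance-unaware choice $r_0\in\arg\min\ell$ uses no data and has simple regret at most $\bar\kappa D$. On the sets of Theorem 6, projected data can barely improve this guarantee.

**Theorem 8.** *Let $m\ge3$ and $\bar\kappa\in(0,1]$, and let $\mathcal R$ be given by Theorem 6. There is a loss with $D=1$ such that the following holds. For every agent satisfying Assumption 1 and every number of queries, some compliance model with non-compliance rate at most $\bar\kappa$ makes the returned recommendation $\hat r$ satisfy*
$$
\mathbb E\Big[J(\hat r)-\min_rJ(r)\Big]\ge(1-2^{1-m})\,\bar\kappa .
$$

**Proof.** Let $p^\pm$ be uniform on $\mathcal R^\pm=\{\alpha_s:\chi_{[m]}(s)=\pm1\}$. Their difference is a multiple of $\chi_{[m]}$ on the core, so Theorem 6 gives $W_\sigma p^+=W_\sigma p^-$ for every $\sigma\in\Sigma$. Let $\ell=0$ on $\mathcal R^+$ and $\ell=1$ elsewhere. For each $r^\star\in\mathcal R^+$, define a model by
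$$
p(r^\star)=(1-\bar\kappa)\delta_{r^\star}+\bar\kappa p^+,\qquad
p(r)=(1-\bar\kappa)\delta_r+\bar\kappa p^-\quad(r\ne r^\star),
$$
where $\delta_r$ is the point mass at $r$. Then $J(r^\star)=0$, while $J(r)\ge\bar\kappa$ for $r\ne r^\star$.

Every query has the same response distribution in all $2^{m-1}$ models. The law of $\hat r$ is therefore also the same in all of them, and some $r^\star\in\mathcal R^+$ is returned with probability at most $2^{1-m}$. The corresponding model gives the bound. $\blacksquare$

Theorems 6–8 have three consequences for the design of private recommendation systems.

1. **Scope of Pseudoinverse Debiasing.** The condition $\ell\in\operatorname{Range}(W_\sigma^\top)$ can be very restrictive. On the sets of Theorem 6, it forces $\ell$ to have degree at most two on the core.

2. **Choice of Noise Level.** No finite menu of noise levels is safe for all action sets, even when data from all levels are pooled. A level drawn from a continuous distribution gives an invertible channel almost surely, although the channel may be badly conditioned.

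3. **Randomised Rounding.** Identifiability is lost in the projection step. If $u$ is instead rounded to $a$ with probability proportional to $\varphi_\sigma(u-a)$, the channel is the Gram matrix of the functions $\varphi_\sigma(u-a)/\big(\sum_{a'}\varphi_\sigma(u-a')\big)^{1/2}$. These are linearly independent (Yakowitz and Spragins, 1968), so that channel is always invertible. This is the known soft confusion matrix (Garg et al., 2020), and as post-processing it has no privacy cost.

## 5 A Case Study in Demand Response

This section illustrates the bounds with an adversarially chosen encoding of household schedules. The figures follow from Theorem 6 and involve no simulation.

Consider $m=20$ appliances, each either on or off, and the five noise levels $\Sigma=\{0.60,0.65,0.70,0.75,0.80\}$ tested by Ma et al. (2026). Encode the schedule $s$ by $\alpha_s$, and let the fence points be additional admissible actions. There are $1{,}048{,}576$ schedules and at most $2{,}470$ additional actions. By (17), each of the five channels has rank at most $2{,}681$.

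Suppose that three appliances share a circuit, which trips when $s_1=s_2=s_3=1$. If the schedule is uniform subject to $s_1s_2s_3=1$, the circuit trips with probability $1/4$. If it is uniform subject to $s_1s_2s_3=-1$, the circuit never trips. These two behaviours have the same pairwise marginals, so their projected records have identical distributions at all five noise levels.

## 6 Conclusion

This paper showed that nearest-neighbour projection can reduce the rank of a Gaussian privacy channel on $K$ actions to $O(\log^2K)$, at any finite set of noise levels. It also proved that infinitely many levels cannot be affected, and determined the least asymptotic rank fraction at each decoding accuracy. The examples are finely tuned: their dimension grows with $K$, and their core is small compared with the noise, so even unprojected data would be costly to use. The order $\log^2K$ is not proved optimal. Whether the rank can stay bounded as $K$ grows, and how small it can be in fixed dimension, remain open.
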